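# Gray-Box Feedback Optimization with Changing Objectives: The Price of an Unknown Sensitivity Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback optimization controller measures the plant output and is told its objective. It can therefore evaluate a new objective on old measurements. We ask how much an approximate sensitivity matrix is still worth once this is exploited. Consider an unknown nonlinear plant with $p$ inputs and a constant disturbance, actuated once per step. The reduced objectives are smooth and convex and may change arbitrarily over $T$ steps. Let $S$ be one plus the path length of the benchmark. We design a controller that uses no model and has dynamic regret $\mathcal O(\sqrt{TS}+pS)$, whereas optimal two-point methods give $\mathcal O(\sqrt{pTS})$. The guarantee persists under slowly drifting disturbances. When a sensitivity with error $\epsilon\le 1$ is supplied, we prove that the minimax regret is
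$$\Theta\Big(\sqrt{TS}+\min\big\{\epsilon T,\ \epsilon\sqrt{pTS},\ pS\big\}\Big),$$
provided that $p\gtrsim\epsilon^{-4}\ln(pT)$. In high dimension, a model with a fixed error thus improves the minimax regret by at most a constant factor.

## I. Introduction

Operating objectives often change faster than the equipment they concern. Prices and set points may jump at every step while the input-output map of the plant barely moves. Feedback optimization follows such changes by taking gradient steps in closed loop. These steps require the sensitivity of the plant, which is seldom known exactly. This article studies the unavoidable cost of that uncertainty.

### A. Related Work

He, Bolognani, Muehlebach, and Dörfler [1] combine a model-based gradient with a zeroth-order estimate. For bounded sensitivity errors, their controller has dynamic regret $\mathcal O(\sqrt p\,T^{5/6}S)$, compared with $\mathcal O(p^{2/3}T^{2/3}S)$ without a model. They give no lower bounds. Other feedback controllers learn the sensitivity recursively [2] or use pairs of actuations [3].

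If the disturbance is constant, pairing time steps makes two-point bandit methods applicable. The best resulting regret is $\mathcal O(\sqrt{pTS})$ [4]. With two evaluations per loss, the factor $\sqrt p$ is unavoidable even for linear losses [5]. Gradient hints can reduce the variance when they are used as control variates [6], [7].

Our design borrows three ideas. Tracking the gradient of a fixed objective from directional measurements, and then debiasing it, is the principle of SEGA [8] and of the recent method [9]. Black-box outputs are reused across related offline problems in [10]. Finally, we couple the iterate to a slow average as in [11], and use the coupling to absorb variance in the spirit of [12].

Among lower bounds, $\Omega(\sqrt{TS})$ holds even with exact gradients [13]. Recent bounds for exact function values [14]–[16] concern one fixed objective. Our construction builds on the hiding of random directions in parallel optimization [17], [18].

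### B. Motivation

The loop in [1] carries more information than a bandit problem. The controller observes the output $y_k$ and learns the objective $\Phi_k$ as a function. It can thus compute $\Phi_k(u_s,y_s)$ for every earlier measurement without touching the plant. The estimator in [1] instead subtracts the old value $\Phi_{k-1}(u_{k-1},y_{k-1})$, and the bandit model offers no such access.

Stored measurements therefore compete with the model as a source of gradient information. They were taken at other operating points, however, and the plant is nonlinear. *What is an approximate sensitivity worth to a controller that makes full use of its past measurements?*

### C. Contributions

- We design a controller that replays stored measurements through each new objective. Its regret is $\mathcal O(\sqrt{TS}+pS)$, with no dependence on the number of outputs.
- We prove a lower bound for all randomized controllers with exact measurements. For $p\gtrsim\ln(pT)$, it shows that this rate, capped at the trivial $\mathcal O(T)$, is optimal even if a model with a fixed error is supplied.
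- We determine how the minimax regret depends on the model error, except in one parameter window described in Section IV-C.

Section II formulates the problem, Section III gives the controller, and Section IV states the results. Section V concludes. Proofs are in the appendix.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

We follow [1, Sec. V]. The plant is $y=h(u,d_k)$, with $u\in\mathbb R^p$ and $y\in\mathbb R^q$. The set $\mathcal U\subset\mathbb R^p$ is compact and convex with diameter $D$. The horizon $T$ is even. The map $h$, the disturbances $d_k$, and the objectives $\Phi_k$ are fixed in advance and unknown to the controller.

At time $k=1,\dots,T$, the controller selects a candidate solution $w_k\in\mathcal U$ and applies an input $u_k\in\mathbb R^p$. It then receives:

- the output $y_k=h(u_k,d_k)$;
- the function $\Phi_k$;
- an approximation $\hat H_k\in\mathbb R^{p\times q}$ of $H_k=\nabla_u h(u_k,d_k)$, which may depend on the history.

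Write $f_k(u)=\Phi_k(u,h(u,d_k))$ for the reduced objective.

**Assumption 1.** The maps $h(\cdot,d_k)$ and $\Phi_k$ are differentiable, and $\Phi_k$ is $M_\Phi$-Lipschitz in $y$. For all $k,l$, the function $u\mapsto\Phi_k(u,h(u,d_l))$ is convex and $L$-smooth on $\mathbb R^p$, with gradient norm at most $M$ on $\mathcal U$. Moreover, $M\le LD$.

**Assumption 2.** For all $u$ and $k$,
$$M_\Phi\|h(u,d_k)-h(u,d_{k-1})\|\le\sigma,\qquad M_\Phi\|\hat H_k-H_k\|\le\epsilon_k .$$

The condition $M\le LD$ can be met by enlarging $L$. A constant disturbance has $\sigma=0$, and Assumption 1 then asks for the same kind of regularity as [1]. Nothing links $\Phi_k$ to $\Phi_{k-1}$.

A benchmark is a deterministic sequence $u_k^*\in\mathcal U$ with $\sum_{k=2}^T\|u_k^*-u_{k-1}^*\|\le C_T$, where $C_T\le (T-1)D$. Define
$$\mathrm{Reg}_T=\sum_{k=1}^T\big(\mathbb E[f_k(w_k)]-f_k(u_k^*)\big),\qquad S=1+\frac{C_T}{D}.$$
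As in [4], [13], the benchmark is arbitrary. Choosing minimizers of the $f_k$ gives the measure used in [1].

### B. Preliminaries of Gradient Estimation

Let $F^\delta(x)$ be the average of $F$ over the ball of radius $\delta$ around $x$.

**Lemma 1** ([19]; see also [1, Lemma 1]). Let $F$ be convex and $L$-smooth, and let $v$ be uniform on the unit sphere. Then $F^\delta$ is convex, $F\le F^\delta\le F+L\delta^2/2$, and $\mathbb E[\frac p\delta F(x+\delta v)v]=\nabla F^\delta(x)$.

## III. Design of the Replay Controller

### A. Anchored Feedback Update

Time is divided into rounds $j=1,\dots,T/2$ of two steps each. The controller keeps an operating point $x_j$ and an anchor $\bar x_j$, with $x_1=\bar x_1\in\mathcal U$. In round $j$ it sets
$$w_{2j-1}=w_{2j}=u_{2j-1}=x_j,\qquad u_{2j}=x_j+\delta v_j .$$
The vector $v_j$ is drawn independently and uniformly from the unit sphere after time $2j-1$.

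At the end of the round, $\bar\Phi_j=(\Phi_{2j-1}+\Phi_{2j})/2$ is known. For every $s\le j$, the controller can compute
$$\Delta_{j,s}=\frac{\bar\Phi_j(u_{2s},y_{2s})-\bar\Phi_j(u_{2s-1},y_{2s-1})}{\delta}.$$
This is the slope of the *current* objective along the probe of round $s$. Given a gradient guess $m_j$, the update is
$$\begin{aligned}
\phi_j&=m_j+p\,(\Delta_{j,j}-m_j^\top v_j)\,v_j,\\
x_{j+1}&=\operatorname{Proj}_{\mathcal U}\big(x_j-\gamma z_j-\eta\phi_j\big),\\
\bar x_{j+1}&=\bar x_j+\gamma z_j,
\end{aligned}\tag{1}$$
where $z_j=x_j-\bar x_j$ and $\gamma=1/(3p)$. The anchor is a low-pass filtered copy of the operating point, so it stays in $\mathcal U$.

### B. Choice of the Gradient Guess

*Case 1: Replay.* Start from $m_{j,1}=0$ and compute
$$m_{j,s+1}=m_{j,s}+(\Delta_{j,s}-m_{j,s}^\top v_s)\,v_s\quad(1\le s<j),\qquad m_j=m_{j,j}.\tag{2}$$
The recursion is restarted for each new objective and uses no model.

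*Case 2: Approximate sensitivity.* Set
$$m_j=\nabla_u\bar\Phi_j(x_j,y_{2j-1})+\hat H_{2j-1}\nabla_y\bar\Phi_j(x_j,y_{2j-1}).\tag{3}$$

In both cases $m_j$ is independent of $v_j$, because the objectives are fixed in advance. Its error therefore affects the variance of $\phi_j$ but not its mean.

## IV. Performance Analysis and Comparison

### A. Performance Certificates

Let $F_{j,s}(u)=\bar\Phi_j(u,h(u,d_{2s}))$ and $F_j=F_{j,j}$. Define
$$\mathcal E=\sum_j\mathbb E\|m_j-\nabla F_j(x_j)\|^2,\qquad \mathcal Z=\sum_j\mathbb E\|z_j\|^2 .$$
Assumptions 1 and 2 are in force throughout.

**Lemma 2.** Let $\eta,\delta>0$ and $L\delta^2\ge\sigma$. With either guess, controller (1) satisfies
$$\mathrm{Reg}_T\le\frac{4D^2S}{\eta}+2\eta M^2T+MC_T+8\eta p\,\mathcal E-\frac{\mathcal Z}{3p\eta}+(2+9\eta p^2L)L\delta^2T .\tag{4}$$

**Lemma 3.** If $L\delta^2\ge\sigma$, the replay guess (2) satisfies
$$\mathcal E\le 4pM^2+30L^2\mathcal Z+206\,pL^2\delta^2T.\tag{5}$$

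Replay effectively relies on the last $\mathcal O(p)$ probes, so it deteriorates when the operating point moves away from its recent average. The same movement produces the negative term in (4). For $\eta\lesssim 1/(pL)$, that term pays for the deterioration.

**Theorem 4.** Choose $\delta>0$ with $\sigma/L\le\delta^2\le\sigma/L+D^2/T$, and
$$\eta=\min\Big\{\frac DM\sqrt{\frac ST},\ \frac1{27pL}\Big\}.$$
Then the model-free controller (1), (2) satisfies
$$\mathrm{Reg}_T\le 6MD\sqrt{TS}+175\,pLD^2S+64\,p\sigma T .$$

The order is unaffected by drift as long as $\sigma T\lesssim LD^2S$. Three remarks concern implementation.

- If $C_T$ is unknown, tuning $\eta$ with $S=1$ replaces $\sqrt{TS}$ by $S\sqrt T$.
- Charging the applied inputs $u_k$ instead of $w_k$ adds at most $L\delta^2T/4$.
- It suffices to replay the last $\lceil 2p\ln T\rceil$ rounds. This adds at most $M^2$ to (5).

For short horizons or accurate models, two simpler controllers can do better. Part (a) below is the usual inexact-gradient bound [1]. Part (b) adapts the control variate of [6], [7] to the present loop.

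**Theorem 5.** Let $\sigma=0$ and $\epsilon_k\le M$.

(a) Projected gradient descent with $\hat H_k$ in place of $H_k$, $u_k=w_k$, and $\eta=(D/M)\sqrt{S/T}$ satisfies
$$\mathrm{Reg}_T\le3MD\sqrt{TS}+D\sum_k\epsilon_k.$$

(b) Let $Q=M^2T+4p\sum_k\epsilon_k^2$. With $\eta=D\sqrt{S/Q}$ and sufficiently small $\delta$, controller (1), (3) satisfies $\mathrm{Reg}_T\le7D\sqrt{SQ}$.

### B. Fundamental Limits

We now allow any randomized controller, with unlimited memory and unrestricted probing inputs. Let $\mathcal U$ be the ball of diameter $D$ centered at the origin. Let the disturbance be constant, let $\epsilon_k=\epsilon\in(0,M]$, and put $\Lambda=\ln(pT)$.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. If $p\ge2304\Lambda$, then for every controller there is an instance satisfying Assumptions 1 and 2 on which
$$\mathrm{Reg}_T\ge c\min\Big\{\epsilon DT,\ \ \epsilon D\sqrt{pTS},\ \ pLD^2S,\ \ \epsilon DpS\,(p/\Lambda)^{1/4}\Big\}.\tag{6}$$
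Each $u_k^*$ in this instance minimizes $f_k$. The plant has $\lfloor S\rfloor$ outputs.

Theorem 6 therefore applies to the benchmark of [1] as well. Let $\mathcal R^*$ be the minimax regret over all controllers and all such instances, with any number of outputs and arbitrary benchmarks.

**Corollary 7.** Define
$$R=MD\sqrt{TS}+\min\big\{\epsilon DT,\ \epsilon D\sqrt{pTS},\ pLD^2S\big\}.$$
Then $\mathcal R^*=\mathcal O(R)$. Moreover, $\mathcal R^*=\Theta(R)$, with absolute constants, in each of the following cases:

1. $p\ge2304\Lambda$ and $p\ge\Lambda\min\{(LD/\epsilon)^4,\ (T/(pS))^2\}$;
2. $\epsilon\le M/\sqrt p$;
3. $T\ge(pLD/M)^2S$.

For the decaying errors $\epsilon_k\propto(k+1)^{-\theta}$ of [1] with $0<\theta<1/2$, we have $\sum_k\epsilon_k=\mathcal O(T\epsilon_T)$ and $\sum_k\epsilon_k^2=\mathcal O(T\epsilon_T^2)$. The corollary then holds with $\epsilon=\epsilon_T$ and constants depending on $\theta$.

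### C. Comparison with Existing Controllers

In this subsection, $M=L=D=1$.

**Table I. Orders of dynamic regret for a constant disturbance**

| Controller | Sensitivity | Regret |
|---|---|---|
| Gray-box [1] | bounded error | $\sqrt p\,T^{5/6}S$ |
| Model-free [1] | none | $p^{2/3}T^{2/3}S$ |
| Two-point [4] | none | $\sqrt{pTS}$ |
| Replay (Theorem 4) | none | $\sqrt{TS}+pS$ |
| Lower bound, $p\ge 2304\Lambda$ | any fixed error | $\min\{T,\sqrt{TS}+pS\}$ |

The last row uses that every term in the minimum in (6) is at least $\epsilon\min\{T,pS\}$. The earlier bounds are more general in other respects. They do not require $C_T$, the bounds of [1] allow arbitrary disturbance jumps, and [4] needs no smoothness.

To reach average regret $\alpha$ against a static benchmark, replay needs $\mathcal O(\alpha^{-2}+p/\alpha)$ actuations, while two-point methods need $\mathcal O(p/\alpha^2)$.

Corollary 7 also shows how the role of the model changes with the horizon:

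- For $T/S\le p$, it is optimal to trust the model.
- For $p\le T/S\le p/\epsilon^2$, it is optimal to use it as a control variate.
- For $T/S\ge p/\epsilon^2$, it can be discarded.

Once $T/S\ge p^2$, even an exact sensitivity cannot improve on the order achieved by replay.

These optimality statements have two limitations. First, Theorem 6 requires $p\ge2304\Lambda$. Second, our bounds need not match when both $p^{-1/2}<\epsilon<(\Lambda/p)^{1/4}$ and $p^{3/2}/\sqrt\Lambda<T/S<p^2$. We do not know the minimax rate in that window.

## V. Conclusion

When objectives change and the plant does not, past measurements can replace a sensitivity model at an additive cost of order $p$ per unit of benchmark movement. In high dimension, a model with a fixed error reduces this cost by at most a constant factor. Open problems include closing the remaining window and finding sharp rates under measurement noise or fast disturbances.

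## Appendix

### A. Auxiliary Results

Let $\mathbb E_s$ denote expectation conditional on everything that happens before $v_s$ is drawn. We use $\mathbb E v_s=0$ and $\mathbb E v_sv_s^\top=I/p$.

The first value in $\Delta_{j,s}$ equals $F_{j,s}(x_s+\delta v_s)$. The second does not depend on $v_s$ and is within $\sigma$ of $F_{j,s}(x_s)$. If $L\delta^2\ge\sigma$, smoothness gives
$$\Delta_{j,s}=\nabla F_{j,s}(x_s)^\top v_s+r_{j,s},\qquad |r_{j,s}|\le\frac{L\delta}2+\frac\sigma\delta\le\frac32L\delta.\tag{7}$$

**Lemma 8.** Let $b$ be uniform on the unit sphere of an $m$-dimensional subspace $V\subset\mathbb R^p$.

(a) For fixed $\|x\|\le1$ and $t>0$, $\ \mathbb P(x^\top b>t)\le e^{-mt^2/2}$.

(b) Let $\xi_1,\dots,\xi_r$, with $r<m$, be chosen successively, each as a function of the preceding inner products $\xi_l^\top b$. Let $b^\perp$ be the component of $b$ orthogonal to $V^\perp+\operatorname{span}\{\xi_l\}$. Then $\mathbb E\|b^\perp\|^2\ge1-r/m$.

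*Proof.* Part (a) is the spherical cap bound [20, Lemma 2.2].

For (b), project the queries onto $V$ and orthonormalize them, replacing a dependent query by a new direction. This can only decrease $\|b^\perp\|$. Given the first $t$ answers, the remaining component of $b$ is uniform on a sphere in a subspace of dimension $m-t$. The next query therefore multiplies its expected squared norm by $(m-t-1)/(m-t)$. These factors telescope to $1-r/m$. ∎

### B. Proof of Lemma 2

Lemma 1 gives $\mathbb E_j\phi_j=\nabla F_j^\delta(x_j)$. Put $e=m_j-\nabla F_j(x_j)$. By (7),
$$\phi_j-\nabla F_j(x_j)=(I-pv_jv_j^\top)e+p\,r_{j,j}v_j .$$
Since $\mathbb E_j\|(I-pv_jv_j^\top)e\|^2=(p-1)\|e\|^2$, we obtain
$$\mathbb E_j\|\phi_j\|^2\le2M^2+4p\|e\|^2+9p^2L^2\delta^2.\tag{8}$$

Let $c_j=u_{2j}^*$. We have $|f_{2j-1}+f_{2j}-2F_j|\le\sigma\le L\delta^2$. Lemma 1 also gives
$$F_j(x_j)-F_j(c_j)\le\mathbb E_j\phi_j^\top(x_j-c_j)+L\delta^2/2.$$
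Replacing each $u^*_{2j-1}$ by $c_j$ costs at most $MC_T$ in total. Hence
$$\mathrm{Reg}_T\le2\sum_j\mathbb E\,\phi_j^\top(x_j-c_j)+MC_T+\tfrac32L\delta^2T.\tag{9}$$

For $c\in\mathcal U$, define $V_j(c)=\|x_j-c\|^2+\|\bar x_j-c\|^2$. Expanding both updates in (1) and using nonexpansiveness of the projection,
$$\begin{aligned}
V_{j+1}(c)&\le V_j(c)-2\eta\phi_j^\top(x_j-c)-2\gamma\|z_j\|^2+\|\gamma z_j+\eta\phi_j\|^2+\gamma^2\|z_j\|^2\\
&\le V_j(c)-2\eta\phi_j^\top(x_j-c)-\gamma\|z_j\|^2+2\eta^2\|\phi_j\|^2 .
\end{aligned}$$
The last step uses $3\gamma^2\le\gamma$. On $\mathcal U$, each $V_j$ is at most $2D^2$ and is $4D$-Lipschitz. Thus
$$\sum_j[V_j(c_j)-V_{j+1}(c_j)]\le2D^2+4DC_T\le4D^2S,$$
and consequently
$$2\sum_j\phi_j^\top(x_j-c_j)\le\frac{4D^2S}\eta+2\eta\sum_j\|\phi_j\|^2-\frac\gamma\eta\sum_j\|z_j\|^2 .$$
Combining this with (8) and (9) proves (4). ∎

### C. Proof of Lemma 3

Fix $j$. Because $\bar\Phi_j$ is deterministic, $m_{j,s}$ is a function of $v_1,\dots,v_{s-1}$ alone, even though it is computed only in round $j$. Define
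$$e_s=m_{j,s}-\nabla F_j(\bar x_s),\qquad \beta_s=\nabla F_{j,s}(x_s)-\nabla F_j(\bar x_s).$$

We first bound $\beta_s$. The function $\psi=F_{j,s}-F_j$ satisfies $|\psi|\le2(j-s)\sigma$ on $\mathbb R^p$. It is an $L$-smooth function minus a convex one, so
$$\psi\big(x-\nabla\psi(x)/L\big)\le\psi(x)-\|\nabla\psi(x)\|^2/(2L).$$
It follows that $\|\nabla\psi\|^2\le8L(j-s)\sigma$, and therefore
$$\|\beta_s\|^2\le2L^2\|z_s\|^2+16(j-s)L^2\delta^2.\tag{10}$$

By (2) and (7),
$$m_{j,s+1}-\nabla F_j(\bar x_s)=(I-v_sv_s^\top)e_s+(\beta_s^\top v_s+r_{j,s})v_s .$$
The two terms are orthogonal, which gives
$$\mathbb E_s\|m_{j,s+1}-\nabla F_j(\bar x_s)\|^2\le\Big(1-\frac1p\Big)\|e_s\|^2+\frac2p\|\beta_s\|^2+\frac92L^2\delta^2 .$$

Moreover, $\|\nabla F_j(\bar x_{s+1})-\nabla F_j(\bar x_s)\|\le L\|z_s\|/(3p)$. Apply $\|a+b\|^2\le(1+\frac1{2p})\|a\|^2+(1+2p)\|b\|^2$ and then (10). With $\kappa=1-\frac1{2p}$, this yields
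$$\mathbb E\|e_{s+1}\|^2\le\kappa\,\mathbb E\|e_s\|^2+\frac{7L^2}p\mathbb E\|z_s\|^2+\Big(7+\frac{48(j-s)}p\Big)L^2\delta^2 .$$

We unroll this recursion using $\|e_1\|\le M$, $\sum_{i\ge1}\kappa^{i-1}=2p$, and $\sum_{i\ge1}i\kappa^{i-1}=4p^2$:
$$\mathbb E\|m_j-\nabla F_j(\bar x_j)\|^2\le\kappa^{j-1}M^2+\frac{7L^2}p\sum_{s<j}\kappa^{j-1-s}\,\mathbb E\|z_s\|^2+206\,pL^2\delta^2 .$$
The sum of the right side over $j\le T/2$ is at most $2pM^2+14L^2\mathcal Z+103pL^2\delta^2T$. Finally,
$$\|m_j-\nabla F_j(x_j)\|^2\le2\|m_j-\nabla F_j(\bar x_j)\|^2+2L^2\|z_j\|^2,$$
which proves (5).

If the replay starts from zero only $W=\lceil2p\ln T\rceil$ rounds back, its initial term is $\kappa^WM^2\le M^2/T$. This adds at most $M^2$ to $\mathcal E$. ∎

### D. Proofs of Theorems 4 and 5

*Theorem 4.* Insert (5) into (4). The coefficient of $\mathcal Z$ is $240\eta pL^2-1/(3p\eta)$. It is nonpositive because $\eta\le1/(27pL)$ and $27^2\ge720$. Hence
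$$\mathrm{Reg}_T\le\frac{4D^2S}\eta+2\eta M^2T+MC_T+32\eta p^2M^2+(2+1657\eta p^2L)L\delta^2T .$$
The first two terms total at most $6MD\sqrt{TS}+108pLD^2S$. Since $M\le LD$, the next two total at most $3pLD^2S$. The last is at most $64pL\delta^2T\le64p\sigma T+64pLD^2$. ∎

*Theorem 5(a).* The update direction is within $\epsilon_k$ of $\nabla f_k(w_k)$ and has norm at most $2M$. Telescoping $\|w_k-u_k^*\|^2$ as in Appendix B gives
$$\mathrm{Reg}_T\le D^2S/\eta+2\eta M^2T+D\sum_k\epsilon_k.$$
Substituting $\eta$ proves the claim.

*Theorem 5(b).* The chain rule gives $\mathcal E\le\sum_k\epsilon_k^2$. Then (4) yields
$$\mathrm{Reg}_T\le4D^2S/\eta+2\eta Q+MC_T+\mathcal O(\delta^2).$$
The first two terms equal $6D\sqrt{SQ}$, and $MC_T<MDS\le D\sqrt{SQ}$. The strict inequality absorbs the last term for small $\delta$. ∎

### E. Proof of Theorem 6

The plant will be almost flat along a few hidden directions. Each objective discloses half of one direction, and finding the other half takes order $p$ measurements. A single benchmark point profits from all the directions at once.

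*Step 1: Construction.* Set
$$n=\Big\lfloor\min\Big\{\max\Big(1,\frac T{pS}\Big),\ \Big(\frac{LD}\epsilon\Big)^2,\ \frac1{48}\sqrt{\frac p\Lambda}\Big\}\Big\rfloor,$$
$$\rho=\frac D{\sqrt{8n}},\qquad\lambda=4\sqrt{\frac\Lambda p},\qquad B=\Big\lfloor\frac p{32}\Big\rfloor .$$
The hypotheses give $n\ge1$, $n\lambda\le1/12$, $2n\le p/2$, and $B\ge p/64$.

Draw a uniformly random orthonormal frame $a_1,b_1,\dots,a_n,b_n$, and let $\theta_i=a_i+b_i$. For $0\le i\le n$, define
$$N_i(u)=\max_{\|g\|\le1}\Big\{g^\top u-\frac\rho2\|g\|^2-\rho\sum_{l\le i}(g^\top\theta_l-\lambda)_+\Big\}.\tag{11}$$
These functions have three properties.

- **(P1)** $N_i$ is convex, $1$-Lipschitz, and $(1/\rho)$-smooth, and its gradient is the maximizer in (11). Indeed, it is the conjugate of a $\rho$-strongly convex function on the unit ball.
- **(P2)** By rotation invariance, $N_i(u)$ is a fixed function of $\|u\|$ and $\theta_1^\top u,\dots,\theta_i^\top u$.
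- **(P3)** If $\theta_l^\top\nabla N_i(u)\le\lambda$ for all $l>i$, then $N_n$ and $N_i$ have the same value and gradient at $u$. Indeed, $N_n\le N_i$, and the maximizer for $N_i$ attains the same value in the problem defining $N_n$.

Take $\lfloor S\rfloor$ independent frames. Output $y^{(\nu)}$ of the plant is the function $N_n$ built from frame $\nu$. Divide time into $\lfloor S\rfloor$ epochs, each consisting of $n$ stages of $B$ steps, and truncate at time $T$.

Let $\chi(t)=\max_{0\le s\le1}(st-\rho s^2/2)$. This function is convex, nondecreasing, $1$-Lipschitz, and $(1/\rho)$-smooth, and it vanishes for $t\le0$. In stage $i$ of epoch $\nu$, using frame $\nu$, set
$$\Phi_k(u,y)=\frac\epsilon9\,\chi\Big(y^{(\nu)}-\frac{a_i^\top u}3+\frac\rho4\Big),\qquad u_k^*=\rho\sum_{l=1}^n\theta_l .$$
Let $\hat H_k$ be $H_k$ with column $\nu$ replaced by zero. After the last epoch, let $\Phi_k=0$ and $\hat H_k=H_k$, and keep the benchmark fixed.

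*Step 2: Admissibility.* We may take $M_\Phi=\epsilon/9$, and $\|\hat H_k-H_k\|\le1$ by (P1). Each $f_k$ is convex, nonnegative, and $\epsilon$-Lipschitz. Its smoothness constant is at most
$$\frac\epsilon9\Big(\frac{16}{9\rho}+\frac1\rho\Big)\le\frac{\epsilon}{3\rho}\le\frac{\epsilon\sqrt n}D\le L .$$

The benchmark has norm $\rho\sqrt{2n}=D/2$. It moves only between epochs, so its path length is at most $(\lfloor S\rfloor-1)D\le C_T$.

Since $t-(t-\lambda)_+\le\lambda$, formula (11) gives $N_n(u_k^*)\le n\lambda\rho\le\rho/12$. Also $a_i^\top u_k^*=\rho$. The argument of $\chi$ at $u_k^*$ is therefore at most $\rho/12-\rho/3+\rho/4=0$. Hence $f_k(u_k^*)=0$, and $u_k^*$ is a minimizer.

*Step 3: An auxiliary run.* Fix an epoch $\nu$ and a stage $i$. Condition on the controller's random seed and on all other frames. For times $k$ up to the end of this stage, let $i(k)$ be the current stage of epoch $\nu$, with $i(k)=0$ before that epoch.

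Consider the auxiliary run in which output $\nu$ is computed from $N_{i(k)}$ instead of $N_n$. Before the epoch, column $\nu$ of $\hat H_k$ is correspondingly $\nabla N_0(u_k)$. Let $\mathcal G_t$ be generated by $(a_l,b_l)_{l\le t}$. In this run, $u_k$, $w_k$, and $\nabla N_{i(k)}(u_k)$ are $\mathcal G_{i(k)}$-measurable.

Given $\mathcal G_{i-1}$ and $a_i$, the vector $b_i$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. By (P2), the observation at a time $k$ of stage $i$ depends on $b_i$ only through $b_i^\top u_k$.

Let $b^\perp$ be the component of $b_i$ orthogonal to the span of $a_1,b_1,\dots,a_{i-1},b_{i-1},a_i$ and all $u_k,w_k$ of stage $i$. Lemma 8(b), with at most $2B$ queries, gives $\mathbb E[1-\|b^\perp\|^2]\le1/8$. By Markov's inequality, the event
$$\mathcal A=\{\|b^\perp\|^2\ge1/2\}$$
has probability at least $3/4$. On $\mathcal A$, define
$$g=\frac13\Big(a_i-\frac{b^\perp}{\|b^\perp\|^2}\Big),$$
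and put $g=0$ otherwise. This vector is $\mathcal G_i$-measurable. On $\mathcal A$, for every time $k$ of stage $i$,
$$\|g\|^2\le\tfrac13,\qquad g^\top\theta_l=0\ \ (l\le i),\qquad g^\top w_k=\tfrac13a_i^\top w_k.\tag{12}$$

*Step 4: Later directions stay hidden.* Let $\mathcal B$ be the event that, in the auxiliary run,

- $\theta_l^\top\nabla N_{i(k)}(u_k)\le\lambda$ for all times $k$ up to the end of stage $i$ and all $l>i(k)$;
- $\theta_l^\top g\le\lambda$ for all $l>i$.

For $l>t$, conditionally on $\mathcal G_t$, the vector $\theta_l/\sqrt2$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. By Lemma 8(a), each inequality fails with probability at most $e^{-p\lambda^2/8}=(pT)^{-2}$. There are at most $(T+1)n\le pT$ inequalities, so $\mathbb P(\mathcal B)\ge3/4$.

On $\mathcal B$, property (P3) and induction on time show that the actual and auxiliary runs coincide through stage $i$. On $\mathcal A\cap\mathcal B$, we insert $g$ into (11) and use (12) to get
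$$N_n(w_k)\ge a_i^\top w_k/3-\rho/6.$$
Thus, with probability at least $1/2$, every time $k$ of the stage satisfies
$$f_k(w_k)\ge\frac\epsilon9\,\chi\Big(\frac\rho{12}\Big)=\frac{\epsilon\rho}{2592}.$$

*Step 5: Summation.* All regret terms are nonnegative, and the epochs cover at least $\min\{T,pSn/128\}$ steps. Averaging over the frames, some instance satisfies
$$\mathrm{Reg}_T\ge c'\,\frac{\epsilon D}{\sqrt n}\,\min\{T,\ pSn\}$$
for an absolute constant $c'>0$. If $T\le pS$, then $n=1$ and this bound is $c'\epsilon DT$. Otherwise $pSn\le T$, and the bound is $c'\epsilon DpS\sqrt n$. Substituting the definition of $n$ gives the remaining three terms of (6). ∎

### F. Proof of Corollary 7

The upper bound follows by selecting the best of the three controllers in Theorems 4 and 5.

For completeness, we recall the standard argument for $\mathcal R^*=\Omega(MD\sqrt{TS})$ [13]. Take $h=0$ and $\Phi_k(u,y)=M\zeta_ku^{(1)}$, where the $\zeta_k$ are independent uniform signs and $u^{(1)}$ is the first coordinate. Every controller has zero expected cost. Split time into $\lfloor S\rfloor$ blocks of nearly equal length, and let the benchmark use the best point of $\mathcal U$ in each block. By Khintchine's inequality, its expected cost is $-\Omega(MD\sqrt{T/S})$ per block.

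In cases 2 and 3, we have $R\le2MD\sqrt{TS}$, so this bound suffices. In case 1, the fourth term of (6) is at least the second or the third, so it can be dropped. Taking the larger of the two lower bounds gives $\mathcal R^*=\Omega(R)$. ∎
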